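# Robustness to Sparse Mechanism Shifts Forces a Causal World Model: The Exact Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that acts optimally under every local distribution shift must encode a causal model of its environment. This theorem of Richens and Everitt requires robustness to shifts that alter all variables at once, and its authors left open what smaller families imply. We answer this question for sparse mechanism shifts. Generically, if such shifts can change the optimal decision, a policy that is optimal for lotteries over shifts of $h+2$ variables determines the parents and mechanism of every task-relevant variable with at most $h$ unobserved parents. The rest of the graph is unrestricted, and the utility function need not be known. For every $h\ge1$, shifts of $h+1$ variables do not suffice. The proof recovers candidate mechanisms from the agent's points of indifference and counts their changes across pairs of environments. We also treat agents with small regret and agents that face no lotteries. For a classifier, robustness to shifts of two variables determines the whole causal network, however dense it is.

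## 1 Introduction

A causal model lets a decision maker adapt when its environment changes. Richens and Everitt [10] proved a converse: for almost every decision task in which shifts matter, optimal behavior under all mixtures of local interventions determines the causal Bayesian network behind the task. In this sense a robust agent has learned a causal model, whatever its architecture.

The robustness assumed there is very demanding. It covers exponentially many environments, including those in which every variable is manipulated. Natural shifts are thought to be much milder. According to the *sparse mechanism shift* (SMS) hypothesis, they affect only a few mechanisms at a time [12]. An agent could therefore cope with every shift it will meet and still fall outside the theorem. Richens and Everitt name the size of their family as a limitation. They propose studying smaller families and developing efficient elicitation algorithms [10, §4].

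Perry, von Kügelgen and Schölkopf [7] showed how to exploit sparse shifts when the data distributions are observed. They compare environments in pairs and count changes in the conditionals that a candidate graph implies. We study sparse shifts when no distribution is observed, and only an agent's choices are available.

**Overview and contributions.** We give the setting (§2) and related work (§3), and then show how choices reveal mechanisms (§4). Our results are as follows.

- We define the *Revealed Mechanism Shift Score*, which identifies causal parents from a policy without knowledge of the utility (Lemma 5.1).
- Robustness to $(h+2)$-sparse shifts determines every relevant mechanism with at most $h$ hidden parents (Thm. 5.2). Sparsity two suffices for classification (Cor. 5.3).
- The conclusion extends to shifts without lotteries (Thm. 5.4). For binary decisions, it extends to regret $\delta$ with error $O(\delta)$ (Thm. 5.5).
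- Sparsity $h+1$ is insufficient, whatever null set of models is excluded, and even if the utility is known (Thm. 6.1).

## 2 Problem setting and notation

**Decision tasks.** We use the unmediated tasks of [10]. There are variables $X_1,\dots,X_n$, where $X_j$ takes values in the integers modulo $q_j\ge2$. The agent sees the variables in $O\subseteq[n]$, which may be empty. Those in $H=[n]\setminus O$ are *hidden*. The agent chooses a decision from a finite set $\mathcal D$. The alphabets, $O$ and $\mathcal D$ are known.

**Definition 2.1 (Model).** A model $M$ consists of a DAG $G$ on $[n]$, strictly positive mechanisms $p_j(x_j\mid x_{\mathrm{pa}(j)})$, and a utility $U(d,x_{\mathrm{pa}(U)})$ with $\mathrm{pa}(U)\subseteq[n]$. A variable is *relevant* if it has a directed path, possibly of length zero, to $\mathrm{pa}(U)\cup O$.

Mechanisms of other variables have no bearing on the task.

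**Assumption 2.2 (No ties).** For $d\ne d'$, the function $u=U(d,\cdot)-U(d',\cdot)$ is nowhere zero. Its value changes whenever exactly one of its arguments changes.

This holds for almost every utility, and for binary classification with 0–1 loss.

**Sparse shifts.** A *shift* $\sigma=(f_1,\dots,f_n)$ applies a map $f_j$, from the alphabet of $X_j$ to itself, to the output of each mechanism:

$$P^\sigma(x)=\prod_{j=1}^n\ \sum_{a:\,f_j(a)=x_j}p_j(a\mid x_{\mathrm{pa}(j)}). \tag{2.1}$$

These are the local interventions of [10]. Constant maps give hard interventions. The *support* of $\sigma$ is $\{j:f_j\neq\mathrm{id}\}$, and $\sigma$ is *$k$-sparse* if its support has at most $k$ elements. Throughout, $k\ge1$.

The unnormalized value of decision $d$ at observation $o$ is

$$V_d(\sigma,o)=\sum_{x:\,x_O=o}P^\sigma(x)\,U(d,x_{\mathrm{pa}(U)}). \tag{2.2}$$

For distinct decisions $d,d'$, we call $\Gamma=V_d-V_{d'}$ their *gap*. A *lottery* $\mu$ is a probability distribution over shifts, with $V_d(\mu,o)=\sum_\sigma\mu(\sigma)V_d(\sigma,o)$. It describes an agent that is unsure which shift has occurred.

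**Definition 2.3 (Sparse robustness).** A policy maps $(\mu,o)$ to a distribution over $\mathcal D$. It is *$k$-robust* for $M$ if, for every $o$ and every lottery $\mu$ over $k$-sparse shifts, it selects only maximizers of $V_d(\mu,o)$.

A constant policy reveals nothing, so the shifts must matter.

**Assumption 2.4 (Sparse domain dependence).** For each $o$, no single decision maximizes $V_d(\sigma,o)$ for all $k$-sparse $\sigma$.

For example, suppose the utility depends on at most $k$ variables, all hidden, and no decision is best for all their values. Hard interventions on these variables then verify the assumption.

## 3 Related work on recovering causal models from agents

The closest result is Theorem 1 of Richens and Everitt [10]. It assumes a known utility and optimal policies for all mixtures of local interventions, including masks on the agent's inputs. Their Theorem 2 gives error linear in the regret. We borrow their device of varying a lottery until the decision switches. Ceriscioli and Mohan [3] extend the result to tasks in which decisions affect the environment. Levine [5] includes recovery from regret-bounded behavior, with known utility, in a list of open problems. We know of no earlier result that determines how many variables must be shifted together.

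A separate line of work recovers transition models by varying the agent's goal [11, 6]. Bellot et al. [2] bound what behavior in some environments implies about behavior in others. Halpern and Piermont [4] derive causal models from preferences between interventions. Our agent does not rank interventions and only responds to them.

Several ingredients have older sources. Expressing a probability as a ratio of utility differences goes back to Ramsey [9]. Angluin et al. [1] learn probabilistic circuits from one output wire by injecting values or functions, and the path construction in Lemma 4.2 resembles their test paths. Selecting parents by invariance is the principle of invariant causal prediction [8]. The pairwise count that we use is adapted from the Mechanism Shift Score of Perry et al. [7].

## 4 Leveraging sparse shifts to reveal mechanisms

**Bivariate case.** Let $X_1\to X_2$ be binary and hidden, and suppose there are two decisions. If the agent switches decisions at the lottery $\lambda\sigma+(1-\lambda)\sigma'$, then $\lambda\Gamma(\sigma)+(1-\lambda)\Gamma(\sigma')=0$. Switching points thus reveal ratios of gaps. Moreover,

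$$p_2(0\mid x_1)=\frac{\Gamma(\mathrm{do}(x_1,X_2{=}1))-\Gamma(\mathrm{do}(x_1))}{\Gamma(\mathrm{do}(x_1,X_2{=}1))-\Gamma(\mathrm{do}(x_1,X_2{=}0))}$$

whenever the denominator is nonzero. The utility has canceled. This ratio generically changes with $x_1$. The corresponding ratio for $X_1$ equals $p_1(0)$ wherever it is defined, whatever is done to $X_2$. The asymmetry orients the edge.

**Multivariate case.** Fix a variable $j$. A *probe* $e$ consists of:

- a set $T\subseteq H\setminus\{j\}$ with $|T|\le k-1$;
- an assignment $x$ to $T\cup O$;
- a pair of distinct decisions.

The probe *pins* the variables in $T\cup O$. Let $\Gamma_e(f)$ be the gap of its two decisions at observation $x_O$, under the shift that sets $X_T=x_T$ and applies $f$ to $X_j$. This shift is $k$-sparse.

Write $c_a$ for the constant map with value $a$. Write $m_a$ for the map that sends $a$ to $a+1$ and fixes all other values. Define

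$$N_e(a)=\Gamma_e(m_a)-\Gamma_e(\mathrm{id}),\qquad D_e(a)=\Gamma_e(c_{a+1})-\Gamma_e(c_a).$$

When $D_e(a)\ne0$, we call $R_e(a)=N_e(a)/D_e(a)$ the *revealed conditional*.

**Lemma 4.1 (Cancellation).** If every parent on which $p_j$ depends is pinned by $e$, then $N_e(a)=p_j(a\mid x)\,D_e(a)$.

*Proof.* Only configurations that agree with $x$ on $T\cup O$ contribute to (2.2). On these configurations, $p_j(b\mid\cdot)$ is the constant $p_j(b\mid x)$. Hence (2.1) gives

$$\Gamma_e(f)=\sum_b p_j(b\mid x)\,\Gamma_e(c_{f(b)}).$$

Subtract the case $f=\mathrm{id}$ from the case $f=m_a$. ∎

If a parent is left unpinned, $R_e(a)$ is an average with signed, utility-dependent weights, and it need not be a probability. The d-separation arguments of [7] therefore do not apply directly. We argue instead with polynomials in the mechanism parameters, holding $G$ and $U$ fixed.

Call $T$ *open* if some directed path from $j$ to $\mathrm{pa}(U)\cup O$, possibly of length zero, avoids $T$. Subsets of open sets are open.

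**Lemma 4.2 (Response).** Let Assumption 2.2 hold. If $T$ is not open, then $D_e(a)$ vanishes identically. If $T$ is open, and $x_j=a$ in case $j\in O$, then $D_e(a)$ is a nonzero polynomial in $(p_i)_{i\ne j}$.

*Proof sketch.* Transmit the value of $X_j$ along a shortest such path and make all other variables constant. Complete proofs of all sketched results are in Appendix A. ∎

**Definition 4.3 (Regular model).** A model is *regular* if it satisfies Assumption 2.2 and each polynomial

$$\Gamma(\sigma,o),\qquad D_e(a),\qquad N_e(a)D_{e'}(a)-N_{e'}(a)D_e(a)$$

is either identically zero or nonzero at the model's mechanisms. The list ranges over all decision pairs, shifts, observations, variables $j$, values $a$, and probes $e,e'$ for $j$.

The list is finite. Thus, for every graph and every utility without ties, almost all mechanisms give a regular model.

## 5 Model recovery via the Revealed Mechanism Shift Score (RMSS)

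**The RMSS estimand.** A *probe family* for $j$ contains one probe for every $(T,x)$. The decision pair may vary arbitrarily between probes. Given such a family and a candidate parent set $S\subseteq[n]\setminus\{j\}$, define

$$\mathrm{RMSS}_j(S)=\sum_a\sum_{\{e,e'\}}\mathbb 1\big[R_e(a)\ne R_{e'}(a)\big].$$

The inner sum runs over pairs of probes that both pin $S$, assign it the same values, and have $D_e(a)D_{e'}(a)\neq0$.

A score could vanish merely because too few comparisons are available. Two conditions exclude this:

- $S$ is *affordable* if $|S\cap H|\le k-2$ or $|H\setminus\{j\}|\le k-1$.
- $S$ is *responsive* if some probe in the family pins $S$ and has $D_e(a)\neq0$ for some $a$.

Both properties pass to subsets.

**Lemma 5.1 (Identifiability of causal parents).** Let $M$ be regular, and fix any probe family for $j$.

1. If $S$ is affordable and responsive, then $\mathrm{RMSS}_j(S)=0$ if and only if $\mathrm{pa}(j)\subseteq S$.
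2. If $j$ is relevant and $\mathrm{pa}(j)$ is affordable, then $\mathrm{pa}(j)$ is responsive. Every entry $p_j(a\mid s)$ then equals $R_e(a)$ for some probe $e$ in the family that pins $\mathrm{pa}(j)$ to $s$.

*Proof.* (1) If $\mathrm{pa}(j)\subseteq S$, the score is zero by Lemma 4.1.

Conversely, let $i\in\mathrm{pa}(j)\setminus S$ and put $T=(S\cup\{i\})\cap H$. Affordability gives $|T|\le k-1$. Responsiveness and Lemma 4.2 show that $S\cap H$ is open. A directed path from $j$ cannot visit its parent $i$, so $T$ is open too.

Fix $a$. Choose assignments $x,x'$ to $T\cup O$ that differ only at $i$, with $x_j=a$ if $j\in O$. Let $e,e'$ be the corresponding probes. By Lemma 4.2, $D_e(a)$ and $D_{e'}(a)$ are nonzero polynomials that do not involve $p_j$.

Specialize $p_j$ to a table that depends only on $X_i$ and has $p_j(a\mid x_i)\ne p_j(a\mid x_i')$. Lemma 4.1 gives

$$N_e(a)D_{e'}(a)-N_{e'}(a)D_e(a)=\big(p_j(a\mid x_i)-p_j(a\mid x_i')\big)D_e(a)D_{e'}(a).$$

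So the left side is not the zero polynomial. By regularity, it and both denominators are nonzero at $M$. The pair $\{e,e'\}$ therefore contributes to the score.

(2) The set $T=\mathrm{pa}(j)\cap H$ has at most $k-1$ elements. It is open because $j$ is relevant and $G$ is acyclic. Extend $s$ to $T\cup O$, taking $x_j=a$ if $j\in O$. Lemma 4.2 and regularity give $D_e(a)\ne0$, and Lemma 4.1 applies. ∎

**Theorem 5.2 (Identifiability of the model).** Let $M$ and $M'$ be regular models, whose graphs and utilities may differ. Suppose $M$ satisfies Assumption 2.4 and some policy is $k$-robust for both. Then they have the same relevant variables. Every relevant variable whose parent set in $M$ is affordable has the same parents and the same mechanism in $M'$.

In particular, $k=h+2$ suffices for every relevant variable with at most $h$ hidden parents.

*Proof sketch.* At each observation, a boundary between two decisions determines their gap up to a scalar. The scalar cancels from the revealed conditionals. Both models therefore have the same scores, and Lemma 5.1 applies to each. ∎

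No bound is imposed on the other parent sets of $M$, or on any parent set of $M'$.

**Corollary 5.3.** Among regular models, the following hold.

1. Suppose Assumption 2.4 holds with $k=h+2$ and every relevant variable has at most $h$ hidden parents. Then a $k$-robust policy determines the causal network on the relevant variables, and hence their distribution under interventions of any size.
2. Suppose the only hidden variable is a label $Y$, that $\mathrm{pa}(U)=\{Y\}$, and that no decision is best for every label. Then a $2$-robust policy determines the whole network.

*Proof.* Part 1 is immediate. In part 2, every variable is relevant and every set is affordable. The shifts $\mathrm{do}(Y=y)$ verify Assumption 2.4. ∎

With $k=n$, every set is affordable. If inputs may be masked, we can apply Theorem 5.2 with $O=\emptyset$, and with $O=\{i\}$ for each input $i\notin\mathrm{pa}(U)$. This recovers Theorem 1 of [10] without its assumption that the utility is known.

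**Removing lotteries.** Averaging over a lottery can introduce dependence between variables, so the resulting distribution need not arise from changing separate mechanisms. A *noisy shift* instead passes the output of each mechanism through its own independent random channel. It preserves the factorization over $G$. Such shifts suffice, and most of the changes can be arbitrarily weak.

**Theorem 5.4.** Let $O=\emptyset$. The following holds for all $M,M'$ outside a null set of mechanisms and utilities. Let $\varepsilon>0$, and let $L\subseteq[n]$ be such that no decision is optimal in $M$ under all shifts supported in $L$. Consider the noisy shifts that act arbitrarily on $L$ and act on at most $k$ further variables, altering each value of the latter with probability below $\varepsilon$. If one policy is optimal in both models for all these shifts, then the conclusion of Theorem 5.2 holds.

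*Proof sketch.* The gaps are now polynomials in the channel entries, and they are generically irreducible. A piece of a decision boundary again determines a gap up to a scalar. ∎

If one variable can reverse the decision, the total sparsity is therefore $h+3$.

**The RMSS estimator.** Suppose $|\mathcal D|=2$. We locate switching points by bisection on lotteries between two shifts. We then compute the revealed conditionals and select the smallest affordable, responsive set with score zero. A query returns the policy's decision probabilities at one $(\mu,o)$. The *regret* at $\mu$ is the policy's loss in expected utility relative to an optimal policy.

**Theorem 5.5 (Approximate recovery).** Let $|\mathcal D|=2$, and let $M$ be regular and satisfy Assumption 2.4. There are $C,\delta_0>0$, depending on $M$, with the following property. Suppose $0<\delta<\delta_0$ and a policy has regret at most $\delta$ on every lottery between two $k$-sparse shifts. Given $k$, $\delta$ and queries to the policy, the estimator of Appendix A.5 recovers the exact parents of each variable covered by Theorem 5.2. It recovers every entry of that variable's mechanism to within $C\delta$.

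**Query complexity.** With $q=\max_jq_j$, the estimator makes at most

$$(1+nq^q)^k\big(1+\lceil\log_2(1/\delta)\rceil\big)$$

queries per value of $o$. For fixed $k$ and $q$ and masked inputs, this is polynomial in $n$ and $\log(1/\delta)$.

## 6 The sparsity threshold is exact

The score shifts $h$ variables to pin the parents, one to read the mechanism, and one to test its invariance. One might hope to omit the last. We show that no method can do so.

**A three-variable example.** Let $A,B$ be independent uniform signs and let $Y\in\{0,1\}$, all hidden. Write $p=P(Y=1\mid a,b)$, and let the utility difference between the two decisions be $(y-p)\beta$. Consider these models:

| Graph | $p$ | $\beta$ |
|---|---|---|
| $A\to Y$ | $\frac12+\frac a4$ | $2+ab$ |
| $B\to Y$ | $\frac12+\frac b8$ | $2+4ab$ |

If $Y$ is not shifted, both gaps are zero. If a $2$-sparse shift includes $Y$, it leaves one root uniform. In both models, averaging $(\beta,p\beta)$ over $A$ gives $(2,1+b/4)$, and averaging over $B$ gives $(2,1+a/2)$. The gaps therefore agree under every $2$-sparse shift.

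A single example could lie in an exceptional null set. The next theorem excludes this possibility for every $h$.

**Theorem 6.1 (Sparsity $h+1$ is insufficient).** For every $h\ge1$, there are two DAGs on $h+2$ hidden variables, each of maximum in-degree $h$, that give different parent sets to a variable $Y$ and have the following property. Whatever null sets are removed from their parameter spaces, there remain models $M$ and $M'$ on the respective graphs such that:

1. both satisfy Assumption 2.4, already with $k=1$;
2. they have the same $(h+1)$-robust policies.

The same holds with a fixed, known utility after adding one hidden variable with $h+2$ parents. The variable $Y$ still has $h$ parents.

*Proof sketch.* All gaps under $(h+1)$-sparse shifts factor through a summary map that discards the highest-order interaction between the roots. We construct one point for each graph where the summaries agree and both summary maps are submersions. Their images overlap in an open set, and removing null sets cannot eliminate the overlap. ∎

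## 7 Discussion

**Sparse robustness and causal knowledge.** Theorems 5.2 and 6.1 relate a degree of robustness to an amount of causal knowledge. A $k$-robust policy generically encodes every relevant mechanism with at most $k-2$ hidden parents. It can fail to determine the parents of a variable with $k-1$. In a sparse environment, robustness to a few simultaneous changes thus requires enough information to predict the effect of arbitrarily many.

**Limitations.** As in [10], the variables are finite, they include all common causes, and the shift or lottery is known. Assumption 2.4 is stronger than domain dependence under unrestricted shifts, although some such condition is needed to exclude constant policies. Theorem 5.5 covers two decisions only, and its constants deteriorate near irregular models. The threshold is exact for an individual variable, whether or not the utility is known. It is also exact for the class of graphs with in-degree at most $h$ when the utility is unknown. If both the utility and a global in-degree bound are known, we have not excluded a saving of one or two variables.

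**Outlook and conclusion.** Pairwise comparisons of sparsely shifted environments remain informative when only an agent's decisions can be seen. They show that the necessity of causal models does not depend on robustness to dense shifts. The corresponding threshold for mediated and sequential tasks remains to be determined.

## Appendix A: Full proofs

Deterministic mechanisms lie in the closure of the parameter space. A polynomial that is nonzero at such mechanisms is therefore not identically zero on that space.

### A.1 Proof of Lemma 4.2

Both terms of $D_e(a)$ are hard interventions on $X_j$, so neither involves $p_j$.

Suppose $T$ is not open. After deleting the edges into $T$, no member of $\mathrm{pa}(U)\cup O$ equals $j$ or descends from it. The joint law of these variables does not depend on the value assigned to $X_j$. Hence $D_e(a)=0$.

Suppose $T$ is open, and take a shortest path $j=v_0\to\dots\to v_r$ that witnesses this. Only $v_r$ lies in $\mathrm{pa}(U)\cup O$. Make each variable off the path constant, with the value prescribed by $x$ if it is pinned.

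Consider the two runs $X_j=a$ and $X_j=a+1$. For $l\ge1$, make $X_{v_l}$ a deterministic function of $X_{v_{l-1}}$ that takes different values in the two runs. If $v_r\in O$, arrange that it takes the value $x_{v_r}$ in the first run. For $r=0$, this is the hypothesis $x_j=a$.

If $v_r\in O$, only the first run produces the observation $x_O$. Then $-D_e(a)$ is a value of $u$. Otherwise, both runs produce $x_O$, and they differ on $\mathrm{pa}(U)$ exactly at $v_r$. In both cases, Assumption 2.2 gives $D_e(a)\neq0$. ∎

### A.2 Two lemmas on gaps

Call $o$ *possible* under $\sigma$ if $o_i$ lies in the range of $f_i$ for every $i\in O$. This does not depend on the model.

**Lemma A.1.** In a regular model, $\Gamma(\sigma,o)\neq0$ if and only if $o$ is possible under $\sigma$.

*Proof.* If $o$ is impossible, every term of (2.2) vanishes. Otherwise, choose constant mechanisms whose shifted outputs agree with $o$. The gap is then a value of $u$, which is nonzero. Regularity gives the claim. ∎

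The next lemma uses two standard facts. The common real zeros of two coprime polynomials in $N$ variables form a set of dimension at most $N-2$. Removing a real algebraic set of dimension at most $N-2$ from a connected open subset of $\mathbb R^N$ leaves a connected dense subset.

**Lemma A.2 (Decision boundaries).** Let $\Omega\subseteq\mathbb R^N$ be nonempty, open and convex. Let $(V_d)_{d\in\mathcal D}$ and $(V'_d)_{d\in\mathcal D}$ be families of real polynomials. Within each family, suppose that every difference for $d\neq d'$ is irreducible or a nonzero constant. Suppose also that:

- at each point of $\Omega$, some decision maximizes both families;
- no decision maximizes $V$ throughout $\Omega$.

Then $V'_d-V'_{d'}=c\,(V_d-V_{d'})$ for some $d\neq d'$ and some $c\ne0$.

*Proof.* Let $A_d$ be the open subset of $\Omega$ on which $d$ is the unique maximizer of $V$. Let $C_d$ be its closure in $\Omega$. The differences are nonzero polynomials, so $\bigcup_dA_d$ is dense and the sets $C_d$ cover $\Omega$. By continuity, $d$ maximizes both families on $C_d$. At least two sets $A_d$ are nonempty, since otherwise some $C_d$ would equal $\Omega$.

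Put $Z=\bigcup_{d\ne d'}(C_d\cap C_{d'})$. Then $\Omega\setminus Z$ is the finite disjoint union of the relatively closed sets $C_d\setminus Z\supseteq A_d$. It is therefore disconnected.

Both $V_d-V_{d'}$ and $V'_d-V'_{d'}$ vanish on $C_d\cap C_{d'}$. If the conclusion fails, these two polynomials are coprime for every pair $d\ne d'$. Then $Z$ lies in an algebraic set of dimension at most $N-2$. Thus $\Omega\setminus Z$ has a connected dense subset and is connected, a contradiction. ∎

### A.3 Proof of Theorem 5.2

**Step 1: proportional gaps.** Fix $o$. Let $\Omega$ be the interior of the simplex of lotteries over $k$-sparse shifts, in affine coordinates. In both models, each gap is affine on $\Omega$. It is nonzero by Lemma A.1, applied to the identity shift. So it is irreducible or a nonzero constant.

The shared policy supplies a common maximizer at every point. A decision that is optimal in $M$ throughout $\Omega$ would also be optimal at every vertex, contrary to Assumption 2.4. Lemma A.2 therefore gives a decision pair and a scalar $c_o\neq0$ such that $\Gamma'(\sigma,o)=c_o\Gamma(\sigma,o)$ for all $k$-sparse $\sigma$.

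For each $j$, form a probe family by assigning to $(T,x)$ the pair obtained for $o=x_O$. Every probe in this family satisfies

$$(N'_e,D'_e)=c_e\,(N_e,D_e)\quad\text{for some }c_e\neq0. \tag{A.1}$$

**Step 2: equal parents and mechanisms.** By (A.1), the models have the same responsive sets, revealed conditionals and scores. By Lemma 4.2 and regularity, $j$ is relevant exactly when $\emptyset$ is responsive. So the relevant variables agree.

Let $j$ be relevant. Write $S$ and $S'$ for its parent sets in $M$ and $M'$, and suppose $S$ is affordable. By Lemma 5.1 in $M$, the set $S$ is responsive and has score zero. Lemma 5.1 in $M'$ then gives $S'\subseteq S$. Consequently, $S'$ is affordable and responsive, and it has score zero. Lemma 5.1 in $M$ now gives $S\subseteq S'$.

Finally, each entry $p_j(a\mid s)$ equals some $R_e(a)=R'_e(a)$, where $e$ pins $S$ to $s$. By Lemma 4.1, this equals $p'_j(a\mid s)$. ∎

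### A.4 Proof of Theorem 5.4

For $I\subseteq[n]$, parametrize the channels on $I$ by their off-diagonal entries, leaving the other variables unshifted. Each gap is a polynomial $\Gamma_I$ of degree at most one in each coordinate. Deterministic shifts supported in $I$ are particular values of these coordinates.

We first show that $\Gamma_I$ is generically irreducible or a nonzero constant. Since $O=\emptyset$, adding a constant $t$ to $U(d,\cdot)$ replaces the gap of $(d,d')$ by $\Gamma_I+t$. If $\Gamma_I$ is constant, only one value of $t$ is bad.

Otherwise, write $\Gamma_I=zF+F_0$, where $z$ is a coordinate, $F\neq0$, and $F,F_0$ do not involve $z$. If $\Gamma_I+t$ is reducible, it has an irreducible factor that does not involve $z$. This factor divides both $F$ and $F_0+t$. Up to scalars, $F$ has finitely many irreducible factors, and each divides $F_0+t$ for at most one $t$. So only finitely many values of $t$ are bad.

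The set of bad parameters is semialgebraic, and it is null by Fubini's theorem. Exclude it for every $I$ and every decision pair. Also exclude the irregular models, which form a null set for the same reason.

Given $j$ and $T$ with $|T|\le k-1$, put $I=L\cup T\cup\{j\}$. Let $\Omega$ consist of the channels on $I$ that have positive entries and whose diagonal entries exceed $1-\varepsilon$ outside $L$. This set is open and convex. Its closure contains every shift supported in $L$, so no decision is optimal in $M$ throughout $\Omega$.

Lemma A.2 gives a decision pair for which $\Gamma'_I=c\,\Gamma_I$ as polynomials, with $c\ne0$. Assign this pair to all probes for $j$ with this $T$. Then (A.1) holds, and Step 2 of A.3 completes the proof. ∎

### A.5 Proof of Theorem 5.5

At every query, record a most probable decision. It has probability at least $1/2$, so the regret bound makes it correct whenever $|\Gamma(\mu,o)|>2\delta$. All implicit constants below depend only on $M$.

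Fix $o$. For shifts under which $o$ is impossible, the gap is known to be zero. All other gaps are nonzero by Lemma A.1. For small $\delta$, one query therefore gives each of their signs. Both signs occur by Assumption 2.4. Choose shifts $\sigma_+$ and $\sigma_-$ with positive and negative gap.

For each $k$-sparse $\sigma$ with nonzero gap, let $\tau\in\{\sigma_+,\sigma_-\}$ have the opposite sign. Bisect the lotteries $\lambda\sigma+(1-\lambda)\tau$ for $\lceil\log_2(1/\delta)\rceil$ steps, keeping opposite recorded decisions at the endpoints.

The final interval has length at most $\delta$. The gap is at least $-2\delta$ at one endpoint and at most $2\delta$ at the other. So the interval contains a point where $|\Gamma|\le2\delta$. Its midpoint is therefore within

$$\delta+\frac{2\delta}{|\Gamma(\sigma,o)-\Gamma(\tau,o)|}$$

of the true switching point $\lambda^*\in(0,1)$.

Since $\Gamma(\sigma,o)/\Gamma(\tau,o)=-(1-\lambda^*)/\lambda^*$, we obtain this ratio with error $O(\delta)$. Multiplying at most two such ratios gives every $\Gamma(\sigma,o)/\Gamma(\sigma_+,o)$ with error $O(\delta)$. We thus obtain every $N_e(a)$ and $D_e(a)$, in the same normalization, with error $O(\delta)$.

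Declare a denominator zero if its estimate has absolute value at most $\sqrt\delta$. There are finitely many denominators, so all these declarations are correct for small $\delta$. Every defined $R_e(a)$ is then estimated with error $O(\delta)$.

Declare two revealed conditionals equal if their estimates differ by at most $\sqrt\delta$. These declarations are also correct for small $\delta$. We have now computed the responsive sets and the scores exactly. By Lemma 5.1, the smallest affordable, responsive set with score zero is $\mathrm{pa}(j)$, and its revealed conditionals give $p_j$.

There are at most $(1+nq^q)^k$ shifts of sparsity $k$, which gives the query bound. ∎

### A.6 Proof of Theorem 6.1

Take $h+1$ roots $W_1,\dots,W_{h-1},A,B$ with values in $\mathbb Z_{2h}$. Write $z=(w,a,b)$ for their values and $\pi(z)$ for their product law. Let $Y$ be binary, with $p(z)=P(Y=1\mid z)$. Its parents are $(W,A)$ in the graph $G_A$ and $(W,B)$ in the graph $G_B$.

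There are two decisions, and the utility depends on all variables. Write

$$u(z,y)=U(1,z,y)-U(0,z,y)=\alpha(z)+y\beta(z).$$

Put $g=\alpha+p\beta$, $\gamma=\pi\beta$ and $U_0=U(0,\cdot)$. Then $(\pi,g,U_0,p,\gamma)$ is a smooth coordinate system on either parameter space.

Let $\mathcal N$ be the space of functions of $z$ whose sum over any one coordinate is identically zero. Write $[\varphi]$ for the class of $\varphi$ modulo $\mathcal N$. On both parameter spaces, define

$$\Phi=(\pi,\ g,\ U_0,\ [\gamma],\ [p\gamma]).$$

**Step 1: $\Phi$ determines all $(h+1)$-sparse gaps.** Under a shift $\sigma$, the roots have a product law $\tilde\pi$ determined by $\pi$ and $\sigma$. The conditional probability of $Y=1$ becomes $s+tp$, with constants $s,t$ determined by $\sigma$. Hence

$$\Gamma(\sigma)=\sum_z\tilde\pi g+\sum_z\frac{\tilde\pi}{\pi}\big(s\gamma+(t-1)p\gamma\big). \tag{A.2}$$

If $Y$ is unshifted, then $(s,t)=(0,1)$ and the second sum vanishes. If $Y$ is shifted, some root is unshifted. Then $\tilde\pi/\pi$ is constant in that coordinate and is orthogonal to $\mathcal N$. In both cases, (A.2) depends only on $\Phi$.

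**Step 2: a spanning property.** Let $\mathcal N_0$ be the analogue of $\mathcal N$ on $\mathbb Z_{2h}^h$. Call a function $r$ on this set *good* if $\mathcal N_0+r\mathcal N_0$ contains every function. We claim that good functions form a dense open set. Goodness is a full-rank condition on a matrix whose entries are polynomial in $r$, so one example suffices.

Define the *level* of $v\in\mathbb Z_{2h}^h$ as $\sum_lv_l \bmod 2h$. The tensor product over $l$ of the functions $\mathbb 1_{v_l}-\mathbb 1_{v_l-1}$ lies in $\mathcal N_0$. Thus every $\psi\perp\mathcal N_0$ satisfies

$$\sum_{\epsilon\in\{0,1\}^h}(-1)^{|\epsilon|}\psi(v-\epsilon)=0\qquad\text{for all }v.$$

This expresses $\psi(v)$ through values on the preceding $h$ levels. By induction, if such a $\psi$ vanishes on $h$ consecutive levels, it vanishes everywhere.

Let $r=0$ on levels $0,\dots,h-1$ and $r=1$ on the others. Suppose $\psi\perp\mathcal N_0+r\mathcal N_0$. Then $\psi$ and $r\psi$ are both orthogonal to $\mathcal N_0$. The function $r\psi$ vanishes on the first $h$ levels, so $r\psi=0$. Hence $\psi$ vanishes on the last $h$ levels, so $\psi=0$. This proves the claim.

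Now let $r(w,b)$ be good. Choose a linear right inverse of the map $(\eta,\tilde\eta)\mapsto r\eta+\tilde\eta$ on $\mathcal N_0^2$, and apply it separately for each value of $a$. By linearity, it preserves the property of summing to zero over $a$. Therefore

$$\sum_a\zeta=0\quad\Longrightarrow\quad[\zeta]=[r\eta]\ \text{ for some }\eta\in\mathcal N. \tag{A.3}$$

The same holds with $a$ and $b$ exchanged.

**Step 3: submersion points.** On $G_B$, the map $\Phi$ is a submersion wherever $p$ is good and $\sum_a\gamma>0$. To see this, note that its first three components are coordinates. The differential of the last two is

$$(\dot p,\dot\gamma)\mapsto\big([\dot\gamma],\,[p\dot\gamma+\dot p\gamma]\big).$$

Given functions $\xi,\xi'$ of $z$, set

$$\dot p(w,b)=\frac{\sum_a(\xi'-p\xi)}{\sum_a\gamma}.$$

Then $\zeta=\xi'-p\xi-\dot p\gamma$ sums to zero over $a$. Choose $\eta$ by (A.3) with $r=p$, and put $\dot\gamma=\xi+\eta$. The differential takes the value $([\xi],[\xi'])$, so it is surjective.

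By symmetry, $\Phi$ is a submersion on $G_A$ wherever $p$ is good and $\sum_b\gamma>0$.

**Step 4: a common value.** Choose a good $p(w,a)\in(0,1)$ that is nonconstant in $a$ for every $w$. Then choose a good $p'(w,b)$ with

$$\min_ap(w,a)<p'(w,b)<\max_ap(w,a).$$

Step 2 permits both choices. Each $p'(w,b)$ is an average of the numbers $p(w,a)$ with strictly positive weights. So there is $\gamma>0$ with $\sum_a(p-p')\gamma=0$.

By (A.3), $[(p-p')\gamma]=[p'\eta]$ for some $\eta\in\mathcal N$. Put $\gamma'=\gamma+\eta$. Then

$$[\gamma']=[\gamma],\qquad[p'\gamma']=[p\gamma],\qquad\sum_a\gamma'=\sum_a\gamma>0.$$

Take $\pi$ uniform and $g=U_0=0$. The point $(p,\gamma)$ on $G_A$ and the point $(p',\gamma')$ on $G_B$ have the same value $\Phi_0$. Both are submersion points by Step 3. At $\Phi_0$, equation (A.2) gives

$$\Gamma(\mathrm{do}(Y{=}0))=-\sum_zp\gamma<0<\sum_z(1-p)\gamma=\Gamma(\mathrm{do}(Y{=}1)).$$

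These inequalities persist near $\Phi_0$, and they imply Assumption 2.4 with $k=1$.

**Step 5: removing null sets.** Near a submersion point, a smooth map is a coordinate projection in suitable charts. By Fubini's theorem, almost every value near $\Phi_0$ therefore has a preimage outside any prescribed null set. This holds for both graphs, so some value has such a preimage in each. By Step 1, these two models have equal gaps under all $(h+1)$-sparse shifts, and hence under all lotteries over them. They have the same $(h+1)$-robust policies.

**Known utility.** Scale $\gamma$ and $\gamma'$ by a common positive constant so that $|u|<1$ at both points of Step 4. Add a binary variable $Y^*$ with

$$P(Y^*=1\mid z,y)=\frac{1+u(z,y)}2.$$

Fix the utility to be $2Y^*-1$ for decision 1 and zero for decision 0. The function $u$ now parametrizes a mechanism, and the coordinate $U_0$ is dropped.

If a shift sets $Y^*$ to a constant, the new gap is $\pm1$. If it leaves $Y^*$ unchanged or flips it, the new gap is plus or minus the expression (A.2). Thus $\Phi$ still determines all $(h+1)$-sparse gaps, and Steps 3–5 apply unchanged. ∎
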